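# Regularity and Stabilized Approximation of Optimal Controls without Constraint Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved that stabilized sequential quadratic programming is locally quadratically convergent near a multiplier that satisfies a strong second-order condition, even when no constraint qualification holds. We show that constraint qualifications can also be removed from the regularity and discretization theory of optimal control. The problems have twice continuously differentiable data, state constraints of any order, and mixed and terminal constraints. We assume that there is a normal multiplier, consisting of a measure for the state constraints and a bounded function for the mixed constraints. If the Hamiltonian grows quadratically away from a bounded optimal control, then this control has a square integrable derivative. If the control is continuous and a second-order sufficient condition holds, then a stabilized midpoint scheme with step controls has local minimizers with error $O(h)$ in $L^2$ and $O(h^{1/2})$ in $L^\infty$. For a continuous control in a problem without mixed constraints, the Mangasarian-Fromovitz condition and quadratic growth give the same estimates without stabilization. A scalar linear-quadratic problem with smooth data shows that these exponents are best possible.

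**Keywords:** optimal control, state constraints, degenerate optimization, stabilization, regularity, discrete approximation, error estimation

## 1. Introduction

We study the optimal control problem

$$
\begin{aligned}
\text{minimize } & \Phi(x(1))\\
\text{subject to } & \dot x=f(x,u),\quad x(0)=a,\quad u(t)\in U,\\
& c(x(t),u(t))\le 0,\quad g(x(t))\le 0,\quad b(x(1))\le 0,
\end{aligned}\tag{1}
$$

where $t\in[0,1]$, $x(t)\in\mathbf R^n$, and $U\subset\mathbf R^m$ is closed and convex. The functions $\Phi,f,c,g,b$ are twice continuously differentiable, and the last four are vector-valued. An integral cost and explicit time dependence are included by adding components to $x$. An equality constraint is written as two inequalities.

The basic regularity theorem for such problems is due to Hager [13]. The basic error estimate, for the Euler scheme with state constraints, is due to Dontchev and Hager [6]. This theory rests on conditions of the following kind:

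- (D1) The vectors $\nabla g_j\nabla_uf$ of the active state constraints, together with the $u$-gradients of the other active constraints, are uniformly linearly independent.
- (D2) The second variation of the Lagrangian is coercive in $L^2$.

For convex problems these conditions make the optimal control Lipschitz continuous [13]. For a Lipschitz continuous control they lead to an $L^2$ error of order $h$, where $h$ is the mesh size [6].

Condition (D1) requires every state constraint to be of first order. It therefore excludes a bound on the position of a body that is controlled by a force. It also excludes redundant constraints, and constraints on which the control loses its influence at some instant. Galbraith and Vinter [12] and Shvartsman and Vinter [19] obtain Lipschitz continuity under positive linear independence, which is still a first-order condition; see also [10]. For constraints of higher order, Bonnans and Hermant [3] prove that the control is continuous, and smooth between junction times, under independence conditions adapted to the order. However, Robbins [17] found that a single third-order constraint can produce infinitely many junctions. The error estimates in [2, 7] again concern first-order constraints.

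In finite dimensions, independence is not needed for fast convergence. Wright [23] stabilized the sequential quadratic programming (SQP) subproblem by a quadratic term in the multiplier. Hager [14] then proved local quadratic convergence assuming only a strong second-order condition at one multiplier, without the Mangasarian-Fromovitz constraint qualification (MFCQ). Fernández and Solodov [9] weakened the second-order condition to the usual one. Hager's proof uses a stability lemma developed for state constrained control [5], and he points out that the same tools apply to discretizations. This raises the question of whether a multiplier and a second-order condition are also enough for regularity and error estimates in (1).

The following example shows that the discrete problem must then be modified:

$$
\text{minimize } \tfrac12\int_0^1u^2\,dt\quad\text{subject to}\quad \dot x_1=u,\ \ \dot x_2=x_1,\ \ x(0)=0,\ \ x_1\ge \frac{t^2}2,\ \ x_2\le \frac{t^3}6 .\tag{2}
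$$

The only feasible control is $u_*(t)=t$, and the MFCQ fails. If each constraint is given a unit point mass at $t=1$ as its multiplier, the Lagrangian equals $\frac16+\frac12\int_0^1(u-t)^2dt$. Thus a multiplier exists and coercivity holds. Now let $u$ be constant on the intervals of a uniform mesh. If the first constraint holds at the mesh points, the trapezoidal rule gives $x_2(1)\ge\frac16+\frac{h^2}{12}$. Hence the usual discretization is infeasible for every $h$, even with exact integration of the state.

We answer the question affirmatively, for normal multipliers whose component for the mixed constraints is bounded. Theorem 1 shows that quadratic growth of the Hamiltonian puts a bounded control in the Sobolev space $H^1$. Local growth is enough if the control is continuous. Nothing is assumed about the number, order, or independence of the constraints, or about the set on which they are active. In particular, for a system that is affine in the control, with a running cost that is strongly convex in the control and no mixed constraints, every bounded normal extremal control lies in $H^1$.

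Theorem 2 treats a continuous control satisfying a second-order sufficient condition. It shows that a discretization stabilized in the manner of [14, 23], with parameter $\rho=h^2$, has error $O(h)$ in $L^2$. This covers (2). Theorem 3 shows that when there are no mixed constraints and the MFCQ holds, stabilization is unnecessary and quadratic growth on the feasible set is enough. Theorem 4 shows that the exponents are sharp. If (D1) fails at just one instant, the derivative of the control may lie in no $L^p$ with $p>2$, and piecewise polynomials of higher degree may give no higher order.

The analysis in [6, 14] depends on Lipschitz stability of a linearized problem, which we do not use. Instead, we compare the minimum conditions at two nearby times. After integration, the measure multiplier acts on a second difference of $g(x(t))$. This difference has a favorable sign wherever the constraint is active, so no regularity of the measure is needed. Second differences are used in this way in the theory of variational inequalities, notably by Frehse [11]. Our error estimate compares costs, in the tradition of Falk [8]. It uses local averages of the control, a standard device in the second-order approximation of control systems (see Veliov [21]).

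Other work on degenerate infinite-dimensional problems has different aims. Neuenhofen and Kerrigan [16] use penalty-barrier discretizations to obtain convergence of the cost and the constraint violation, assuming that the solution can be approximated at a given rate. Stabilized SQP has been analyzed in function spaces under a Fredholm condition [20] and under the strict Robinson condition [24]. For elliptic equations with bounds on the state, improved regularity and error estimates appear in [4]. To our knowledge, neither $H^1$ regularity nor a first-order estimate for the control was previously known for (1) without a condition on the order or independence of the constraints.

## 2. Convergence theory

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(0,1)$, and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. The space $H^1$ consists of the absolutely continuous functions on $[0,1]$ with derivative in $L^2$. Functions that agree almost everywhere are identified. Gradients are row vectors, while inequalities and the positive part $y_+$ are taken componentwise. The letter $\beta$ stands for a constant, independent of $h$ and $\rho$, whose value may change from line to line.

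A *control* is a function $u\in L^\infty$ with values in $U$. If its state $x=x[u]$ exists on $[0,1]$, we set

$$
J(u)=\Phi(x(1)),\qquad C(u)=\big(c(x,u),\ g(x),\ b(x(1))\big).
$$

Let $u_*$ be a feasible control, so that $C(u_*)\le0$, and let $x_*=x[u_*]$. Consider triples $\Lambda=(\lambda,\nu,\mu)$, where $\lambda\in L^\infty$, $\nu$ is a vector of finite Borel measures on $[0,1]$, and $\mu$ is a vector. For $\xi=(\xi_c,\xi_g,\xi_b)$ with $\xi_c\in L^\infty$ and $\xi_g$ continuous, define

$$
\langle\Lambda,\xi\rangle=\int_0^1\lambda^T\xi_c\,dt+\int_{[0,1]}\xi_g^T\,d\nu+\mu^T\xi_b,
\qquad
\|\xi\|_Y^2=\|\xi_c\|^2+\|\xi_g\|_\infty^2+|\xi_b|^2 .
$$

We call $\Lambda$ a *multiplier* if $\Lambda\ge0$ and $\langle\Lambda,C(u_*)\rangle=0$. Stationarity with respect to the control will be contained in the growth conditions below. With

$$
H(x,u,\psi,\lambda)=\psi^Tf(x,u)+\lambda^Tc(x,u),\qquad G=\Phi+\mu^Tb,
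$$

the costate $\psi$ is the solution, of bounded variation, of the linear equation

$$
\psi(t)=\nabla G(x_*(1))^T+\int_t^1\nabla_xH(x_*,u_*,\psi,\lambda)^Tds+\int_{(t,1]}\nabla g(x_*)^Td\nu .\tag{3}
$$

The cost has coefficient one in $G$, so our multipliers are normal.

We use two growth conditions. In each, $\alpha>0$, $\delta>0$, and $r\ge0$ are constants.

- (A1) For almost every $t$,
$$
\psi(t)^T\big(f(x_*(t),v)-f(x_*(t),u_*(t))\big)+\lambda(t)^T\zeta+r|\zeta|^2\ge\alpha|v-u_*(t)|^2\tag{4}
$$
whenever $v\in U$, $|v-u_*(t)|\le\delta$, and $\zeta\ge c(x_*(t),v)$.

- (A2) For every control $u$ with $\|u-u_*\|_\infty\le\delta$ whose state exists, and every $\xi\ge C(u)$,
$$
J(u)-J(u_*)+\langle\Lambda,\xi\rangle+r\|\xi\|_Y^2\ge\alpha\|u-u_*\|^2 .\tag{5}
$$

With $r=0$, (A1) says that $H$ grows quadratically in $v$. It then follows from the minimum principle, for every $\delta$, whenever $H$ is strongly convex in $v$, uniformly in $t$. With $r>0$, minimizing over $\zeta$ shows that growth is required only of the stabilized Hamiltonian

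$$
\max_{\eta\ge0}\ H(x_*,v,\psi,\eta)-\frac1{4r}|\eta-\lambda|^2 .
$$

Similarly, (A2) is quadratic growth of an augmented Lagrangian in the sense of Rockafellar [18]. In the Appendix we derive (A2) from the counterpart for (1) of the second-order condition in [14].

**Theorem 1.** *Let $u_*$ be a feasible control and let $\Lambda$ be a multiplier for which (A1) holds. Suppose that either $u_*$ is continuous or $\delta\ge2\|u_*\|_\infty$. Then $u_*\in H^1$, and the function*

$$
\gamma=\lambda^T\nabla_xc(x_*,u_*)f(x_*,u_*)\tag{6}
$$

*has bounded variation.*

The proof is given in the next section. The last assertion is what allows us to discretize mixed constraints when $\lambda$ itself is only measurable.

Let $h=1/N$, $t_k=kh$, and $I_k=[t_k,t_{k+1})$, and let $m_k$ be the midpoint of $I_k$. A *step control* takes a constant value $u_k\in U$ on each $I_k$. Its discrete state is given by the midpoint scheme

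$$
x_0=a,\qquad y_k=x_k+\tfrac h2f(x_k,u_k),\qquad x_{k+1}=x_k+hf(y_k,u_k),\tag{7}
$$

and its discrete cost is $J_h(u)=\Phi(x_N)$. For $\rho>0$, the stabilized discrete problem is

$$
\min_u\ \max_{\Lambda_h\ge0}\ J_h(u)+h\sum_{k=0}^{N-1}\lambda_k^Tc(y_k,u_k)+\sum_{k=0}^N\nu_k^Tg(x_k)+\mu_h^Tb(x_N)-\frac\rho2\|\Lambda_h\|_h^2 .\tag{8}
$$

Here $u$ ranges over the step controls, and the multipliers are measured in the discrete form of their natural norm:

$$
\|\Lambda_h\|_h=\max\Big\{\max_k|\lambda_k|,\ \sum_k|\nu_k|,\ |\mu_h|\Big\}.
$$

The maximum in (8) equals $J_h(u)+V_h(u)^2/(2\rho)$, where

$$
V_h(u)=h\sum_k|c(y_k,u_k)_+|+\max_k|g(x_k)_+|+|b(x_N)_+| .\tag{9}
$$

**Theorem 2.** *Let $u_*$ be a continuous feasible control and let $\Lambda$ be a multiplier for which (A2) holds. Then $u_*\in H^1$. Moreover, there exist positive constants $h_0,\sigma_0,\sigma_1,\bar\beta$ such that whenever $h\le h_0$ and*

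$$
\sigma_0h^3\le\rho\le\sigma_1h,\tag{10}
$$

*problem (8) has a local minimizer $u_h$, with discrete state $(x_k)$, that satisfies*

$$
\|u_h-u_*\|^2+h\|u_h-u_*\|_\infty^2+\max_k|x_k-x_*(t_k)|^2+|J_h(u_h)-J(u_*)|+V_h(u_h)\le\bar\beta E,\tag{11}
$$

*where $E=\rho+h^4/\rho$.*

For $\rho=h^2$, the error in the control is $O(h)$ in $L^2$ and $O(h^{1/2})$ in $L^\infty$. The error in the cost and the discrete constraint violation are $O(h^2)$. We make no assertion about convergence of the discrete multipliers.

Under the MFCQ, no multiplier needs to appear in the hypotheses. Below, $C'$ denotes the derivative of $C$.

**Theorem 3.** *Suppose that (1) has no mixed constraints. Let $u_*$ be feasible, and suppose that for some control $\tilde u$,*

$$
C(u_*)+C'(u_*)(\tilde u-u_*)<0\tag{12}
$$

*in every component and at every $t\in[0,1]$. Suppose that for some positive $\alpha$ and $\delta$,*

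$$
J(u)\ge J(u_*)+\alpha\|u-u_*\|^2\quad\text{for all feasible }u\text{ with }\|u-u_*\|_\infty\le\delta,\tag{13}
$$

*and that either $u_*$ is continuous or $\delta\ge2\|u_*\|_\infty$. Then $u_*\in H^1$, and for $h$ sufficiently small the problem*

$$
\text{minimize }J_h(u)\text{ over step controls}\quad\text{subject to}\quad g(x_k)\le0\ \ (0\le k\le N),\quad b(x_N)\le0\tag{14}
$$

*has a local minimizer that satisfies (11) with $E=h^2$.*

For example, consider a problem with linear dynamics, convex state and terminal constraints, a convex terminal cost, and a running cost $\varphi$ such that $\varphi-\alpha|u|^2$ is convex in $(x,u)$. A bounded optimal control satisfies (13) for every $\delta$, and (12) holds for any strictly feasible $\tilde u$. Thus Slater's condition alone puts this control in $H^1$. Problem (14) is strictly convex, and its unique solution converges with order $h$ in $L^2$.

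We begin the proofs with two identities. By (3) and Fubini's theorem, every Lipschitz continuous $e$ with $e(0)=0$ satisfies

$$
\int_0^1\psi^T\dot e\,dt=\nabla G\,e(1)+\int_0^1\nabla_xH\,e\,dt+\int_{[0,1]}(\nabla g\,e)^Td\nu ,\tag{15}
$$

where derivatives without arguments are evaluated along $(x_*,u_*,\psi,\lambda)$. Define $\mathcal L(u)=J(u)+\langle\Lambda,C(u)\rangle$, so that $\mathcal L(u_*)=J(u_*)$. Taking $x=x[u]$ and $e=x-x_*$ in (15), we obtain

$$
\begin{aligned}
\mathcal L(u)-\mathcal L(u_*)={}&G(x(1))-G(x_*(1))-\nabla G\,e(1)+\int_{[0,1]}\big(g(x)-g(x_*)-\nabla g\,e\big)^Td\nu\\
&+\int_0^1\big(H(x,u,\psi,\lambda)-H(x_*,u_*,\psi,\lambda)-\nabla_xH\,e\big)\,dt .
\end{aligned}\tag{16}
$$

Next, fix $\delta_0\in(0,\delta]$ so small that the states exist and are uniformly bounded for all controls with $\|u-u_*\|_\infty\le\delta_0$. On this ball, Gronwall's inequality gives $\|x[u]-x[v]\|_\infty\le\beta\|u-v\|_1$. Let $\mathcal U_h$ be the compact set of step controls in the ball. For $u\in\mathcal U_h$, the state has three bounded derivatives on each $I_k$. The standard error estimate for (7) therefore gives, for small $h$,

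$$
|x_k-x[u](t_k)|\le\beta h^2,\qquad |y_k-x[u](m_k)|\le\beta h^2 .\tag{17}
$$

On each $I_k$, the function $g(x[u])$ is within $\beta h^2$ of its linear interpolant. Hence,

$$
g(x[u](t))\le V_h(u)+\beta h^2,\qquad b(x[u](1))\le V_h(u)+\beta h^2,\qquad|J(u)-J_h(u)|\le\beta h^2 .\tag{18}
$$

The proof of Theorem 2 has four parts. We first obtain the regularity of $u_*$ from Theorem 1. We then construct a step control whose excess cost and infeasibility are $O(h^2)$, and prove a matching lower bound for all controls in $\mathcal U_h$. The last part combines the two bounds.

**Part 1 (Regularity).** We show that (A2) implies (A1) with $\delta/2$ in place of $\delta$. Let $t\in(0,1)$ be a Lebesgue point of $\lambda$ and a continuity point of $\psi$. Take $v\in U$ with $|v-u_*(t)|\le\delta/2$, and take $\zeta\ge c(x_*(t),v)$. Let $u=v$ on $S=[t,t+\epsilon]$ and $u=u_*$ elsewhere. For small $\epsilon$, we have $\|u-u_*\|_\infty\le\delta$ by continuity, the state $x=x[u]$ exists, and $\|x-x_*\|_\infty=O(\epsilon)$.

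Define $\xi=C(u)-C(u_*)$, except that on $S$ we put

$$
\xi_c(s)=c(x(s),v)+\zeta-c(x_*(t),v).
$$

Then $\xi\ge C(u)$ and $\|\xi\|_Y^2=\epsilon|\zeta|^2+o(\epsilon)$. By complementary slackness,

$$
\langle\Lambda,\xi\rangle=\langle\Lambda,C(u)\rangle+\epsilon\lambda(t)^T\big(\zeta-c(x_*(t),v)\big)+o(\epsilon).
$$

In (16), all contributions other than the integral over $S$ in the last term are $O(\epsilon^2)$. Therefore,

$$
\mathcal L(u)-\mathcal L(u_*)=\epsilon\,\psi(t)^T\big(f(x_*(t),v)-f(x_*(t),u_*(t))\big)+\epsilon\lambda(t)^Tc(x_*(t),v)+o(\epsilon).
$$

Substituting in (5), dividing by $\epsilon$, and letting $\epsilon\to0$ gives (4). By Theorem 1, $u_*\in H^1$ and $\gamma$ has bounded variation.

**Part 2 (Consistency).** This part uses only that $u_*$ is feasible and lies in $H^1$. Let $\bar u_k$ and $\bar x_k$ be the means of $u_*$ and $x_*$ over $I_k$. Since $U$ is closed and convex, the values $\bar u_k$ define a step control $\bar u$. Put

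$$
d_k=h^2+h\int_{I_k}|\dot u_*|^2dt,\qquad\text{so that}\qquad h\sum_kd_k=h^2(1+\|\dot u_*\|^2).
$$

On $I_k$ we have $|u_*-\bar u_k|^2\le d_k$ and $|x_*-\bar x_k|\le\beta h$. In particular,

$$
\|\bar u-u_*\|^2+h\|\bar u-u_*\|_\infty^2\le\beta h^2,\tag{19}
$$

and $\bar u\in\mathcal U_h$ for small $h$. For $F=f$ or $F=c$, expand $F$ about $(\bar x_k,\bar u_k)$. The linear terms have mean zero, so

$$
\frac1h\int_{I_k}F(x_*,u_*)\,dt=F(\bar x_k,\bar u_k)+O(d_k).\tag{20}
$$

For $t\in I_k$, the state equation gives

$$
x_*(t)=x_*(t_k)+(t-t_k)f(x_*(t_k),\bar u_k)+O(hd_k^{1/2}),
$$

and $hd_k^{1/2}\le d_k$. Averaging this relation, and using (20) with $F=f$, we find that

$$
\bar x_k=x_*(t_k)+\tfrac h2f(x_*(t_k),\bar u_k)+O(d_k),\qquad
x_*(t_{k+1})=x_*(t_k)+hf(\bar x_k,\bar u_k)+O(hd_k).
$$

Let $(x_k,y_k)$ be the discrete state of $\bar u$, and let $e_k=|x_k-x_*(t_k)|$. Comparison with (7) yields

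$$
|y_k-\bar x_k|\le\beta(e_k+d_k),\qquad e_{k+1}\le e_k+\beta h(e_k+d_k).
$$

It follows that $e_k\le\beta h\sum_jd_j\le\beta h^2$ and $|y_k-\bar x_k|\le\beta d_k$. Since $u_*$ is feasible, (20) with $F=c$ gives $c(y_k,\bar u_k)\le\beta d_k$. Consequently,

$$
|J_h(\bar u)-J(u_*)|+V_h(\bar u)\le\beta h^2 .\tag{21}
$$

**Part 3 (Growth of the discrete cost).** We claim that for every $u\in\mathcal U_h$,

$$
\frac\alpha2\|u-u_*\|^2\le J_h(u)-J(u_*)+\beta\big(V_h(u)+h^2\big).\tag{22}
$$

Let $x=x[u]$. Take every component of $\xi_g$ and $\xi_b$ equal to the bound $V_h(u)+\beta h^2$ in (18), and for $t\in I_k$ put

$$
\xi_c(t)=c(x(t),u_k)-c(y_k,u_k)+c(y_k,u_k)_+ .
$$

Then $\xi\ge C(u)$ and $|\xi_c(t)|\le\beta h+|c(y_k,u_k)_+|$. Since the constraint values are uniformly bounded, $\|\xi\|_Y^2\le\beta(V_h(u)+h^2)$.

By (17), $x(t)-y_k=(t-m_k)f(x(t),u_k)+O(h^2)$ on $I_k$. The product $\nabla_xc\,f$ is locally Lipschitz continuous, so

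$$
\lambda(t)^T\big(c(x(t),u_k)-c(y_k,u_k)\big)=(t-m_k)\gamma(t)+O\big(h^2+h|u(t)-u_*(t)|+h\|u-u_*\|\big).
$$

The factor $t-m_k$ has mean zero on $I_k$, and hence

$$
\sum_k\Big|\int_{I_k}(t-m_k)\gamma(t)\,dt\Big|\le h^2\operatorname{Var}\gamma .
$$

These relations give $\langle\Lambda,\xi\rangle\le\beta(V_h(u)+h^2+h\|u-u_*\|)$. Insert the bounds for $\langle\Lambda,\xi\rangle$ and $\|\xi\|_Y^2$ in (5), and replace $J$ by $J_h$ using (18). Since $\beta h\|u-u_*\|\le\frac\alpha2\|u-u_*\|^2+\beta^2h^2/(2\alpha)$, we obtain (22).

**Part 4 (Error estimate and local minimizer).** Let $u_h$ be any minimizer of $J_h+V_h^2/(2\rho)$ over $\mathcal U_h$, and write $V=V_h(u_h)$. Note that $E\ge2h^2$. Comparison with $\bar u$ gives, by (21),

$$
J_h(u_h)-J(u_*)+\frac{V^2}{2\rho}\le\beta E .
$$

Combining this with (22) and the inequality $\beta V\le V^2/(4\rho)+\beta^2\rho$, we get

$$
\frac\alpha2\|u_h-u_*\|^2+\frac{V^2}{4\rho}\le\beta E .
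$$

Thus $V\le\beta(\rho E)^{1/2}\le\beta E$. The first display of this part and (22) now give $|J_h(u_h)-J(u_*)|\le\beta E$. The estimate for the state follows from (17) and the Lipschitz continuity of $u\mapsto x[u]$. Since $u_h-\bar u$ is a step function, $h\|u_h-\bar u\|_\infty^2\le\|u_h-\bar u\|^2$, and (19) yields $h\|u_h-u_*\|_\infty^2\le\beta E$. This proves (11).

Under (10), it follows that $\|u_h-u_*\|_\infty^2\le\bar\beta(\sigma_1+1/\sigma_0)$. Choose $\sigma_0$ large and $\sigma_1$ small, so that this bound is less than $\delta_0^2$. The restriction to the ball is then inactive at $u_h$, and $u_h$ is a local minimizer in (8). Theorem 2 is proved. $\square$

For Theorem 3 we use the minimum principle with state constraints in the following form (see [22, Chapter 9]). Let $U(t)$ be uniformly bounded closed sets depending measurably on $t$. Let $\ell(v,t)$ be continuous in $v$, measurable in $t$, and bounded for $v\in U(t)$. Suppose that $u_*$ minimizes $J(u)+\int_0^1\ell(u(t),t)\,dt$ subject to $u(t)\in U(t)$ and the state and terminal constraints. Then there are $\mu_0\ge0$ and $\Lambda=(\nu,\mu)\ge0$, not both zero, with $\langle\Lambda,C(u_*)\rangle=0$, such that $u_*(t)$ minimizes

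$$
\psi(t)^Tf(x_*(t),v)+\mu_0\ell(v,t)
$$

over $U(t)$ for almost every $t$. Here $\psi$ solves (3) with $G=\mu_0\Phi+\mu^Tb$.

**Proof of Theorem 3:** We first subtract the growth term from the cost, a familiar device in the study of quadratic growth (compare [1]). By (13), the minimum principle applies with

$$
\ell(v,t)=-\alpha|v-u_*(t)|^2,\qquad U(t)=\{v\in U:|v-u_*(t)|\le\delta\}.
$$

Let $w=\tilde u-u_*$. If $\mu_0=0$, then $\psi^T\nabla_uf\,w\ge0$ almost everywhere, because $U$ is convex. Applying (15) to the solution of $\dot e=\nabla_xf\,e+\nabla_uf\,w$, $e(0)=0$, gives

$$
\langle\Lambda,C(u_*)+C'(u_*)w\rangle=\int_0^1\psi^T\nabla_uf\,w\,dt\ge0 .
$$

This contradicts (12), since $\Lambda\ge0$ and $\Lambda\ne0$. We may therefore take $\mu_0=1$, and the minimum condition is (A1). By Theorem 1, $u_*\in H^1$, so (19) and (21) hold.

Choose $\kappa>0$ so that the left side of (12) is at most $-2\kappa$. Consider controls $u,v$ and scalars $s$ with

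$$
\|u-u_*\|_\infty\le\delta_1,\qquad\|v\|_\infty\le\|\tilde u\|_\infty,\qquad\|v-\tilde u\|_1\le\delta_1,\qquad0\le s\le\delta_1 .
$$

In the uniform norm, $C(u)+C'(u)(v-u)$ differs from the left side of (12) by $O(\delta_1)$. Hence, if $\delta_1$ is small, $u+s(v-u)$ is within $\delta_0$ of $u_*$ and

$$
C(u+s(v-u))=(1-s)C(u)+s\big(C(u)+C'(u)(v-u)\big)+O(s^2)\le(1-s)C(u)-\kappa s .\tag{23}
$$

We apply (23) twice. Let $V(u)$ be the largest value of any component of $C(u)_+$. Choose $\delta_2\in(0,\delta_1]$ so that $V(u)\le\kappa\delta_1$ when $\|u-u_*\|_\infty\le\delta_2$. With $v=\tilde u$ and $s=V(u)/\kappa$, (23) produces a feasible control within $\beta V(u)$ of $u$ in $L^\infty$. Applying (13) to this control gives $\alpha\|u-u_*\|^2\le J(u)-J(u_*)+\beta V(u)$. By (18), every step control within $\delta_2$ of $u_*$ therefore satisfies

$$
\alpha\|u-u_*\|^2\le J_h(u)-J(u_*)+\beta\big(V_h(u)+h^2\big).\tag{24}
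$$

Next take $u=\bar u$ and $s=Kh^2$, and let $v$ be the step control formed from the means of $\tilde u$. These choices are allowed in (23) for fixed $K$ and small $h$, since $v\to\tilde u$ in $L^1$. By (18) and (21), $C(\bar u)\le\beta h^2$. By (23) and (17), the discrete constraint values of $\hat u=\bar u+s(v-\bar u)$ are at most $(\beta-\kappa K)h^2$, with $\beta$ independent of $K$. Fix $K\ge\beta/\kappa$. Then $\hat u$ is feasible in (14), $\hat u\to u_*$ uniformly, and $J_h(\hat u)\le J(u_*)+\beta h^2$.

Let $u_h$ minimize $J_h$ among the feasible points of (14) within $\delta_2$ of $u_*$. By (24) and comparison with $\hat u$,

$$
\|u_h-u_*\|^2+|J_h(u_h)-J(u_*)|\le\beta h^2 .
$$

The remaining estimates, and the fact that $u_h$ is a local minimizer for small $h$, follow as in Part 4. $\square$

## 3. Regularity of the control

**Proof of Theorem 1:** We omit the subscript $*$, choose a bounded Borel representative of $u$, and write $\dot x=f(x,u)$. Let $|\nu|$ be the sum of the components of $\nu$. In this section $h$ is any small positive number, and $\Delta z(t)=z(t+h)-z(t)$ for a function $z$. The constants $\beta$ depend only on $\alpha$, $r$, the mass of $|\nu|$, the $L^\infty$ norms of $x,u,\psi,\lambda$, and local bounds for $f,c,g$ and their first two derivatives. Define

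$$
\omega(t)=h+|\Delta u(t)|+\frac1h\int_0^h|u(t+s)-u(t)|\,ds .
$$

**Part 1 (Comparison of two times).** Let the indices 1 and 2 denote evaluation at $t$ and $t+h$, and write $f_{ij}=f(x_i,u_j)$ and $c_{ij}=c(x_i,u_j)$. Under either alternative in the theorem, $|u_2-u_1|\le\delta$ for small $h$ and almost every $t$.

Apply (4) at time $t$ with $v=u_2$ and $\zeta=c_{12}-c_{22}$. Apply it again at time $t+h$ with $v=u_1$ and $\zeta=c_{21}-c_{11}$. These choices are allowed since $c_{22}\le0$ and $c_{11}\le0$, and in both cases $|\zeta|\le\beta h$. Adding the two inequalities gives

$$
2\alpha|\Delta u|^2\le\psi_1^T(f_{12}-f_{11})+\psi_2^T(f_{21}-f_{22})+\lambda_1^T(c_{12}-c_{22})+\lambda_2^T(c_{21}-c_{11})+\beta h^2 .\tag{25}
$$

Since $f$ has bounded mixed derivatives,

$$
f_{12}-f_{11}=f_{22}-f_{21}+O(h|\Delta u|),\qquad f_{22}-f_{21}=\Delta\dot x+O(h).
$$

The first two terms on the right side of (25) therefore sum to

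$$
-\Delta\psi^T\Delta\dot x+O(h|\Delta\psi|+h\omega).
$$

For $i=1$ and $i=2$, we have $\Delta x=hf_{ii}+O(h\omega)$. Also, for either value of $i$, both $c_{22}-c_{12}$ and $c_{21}-c_{11}$ equal $\nabla_xc(x_i,u_i)\Delta x+O(h\omega)$. Hence,

$$
\lambda_1^T(c_{12}-c_{22})=-h\gamma(t)+O(h\omega),\qquad\lambda_2^T(c_{21}-c_{11})=h\gamma(t+h)+O(h\omega).
$$

Finally, $|\Delta\dot x|\le\beta\omega$, and by (3),

$$
-\Delta\psi(t)=\int_{(t,t+h]}\nabla g(x(s))^Td\nu(s)+O(h).
$$

Substituting these relations in (25), we conclude that for almost every $t\in(0,1-h)$,

$$
2\alpha|\Delta u(t)|^2\le\int_{(t,t+h]}\big(\nabla g(x(s))\Delta\dot x(t)\big)^Td\nu(s)+h\Delta\gamma(t)+\beta h\big(\omega(t)+|\nu|((t,t+h])\big).\tag{26}
$$

**Part 2 (The measure term).** Let $\theta$ be a smooth function with compact support in $(0,1)$ and $0\le\theta\le1$. Let $I\subset(0,1)$ be a compact interval that contains this support in its interior. Take $h$ so small that $I$ contains the $2h$-neighborhood of the support, and put

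$$
\epsilon(h)=\sup\{|\dot x(s)-\dot x(t)|:\ s,t\in I,\ |s-t|\le h\}\le\beta .
$$

Multiply (26) by $\theta(t)$ and integrate. By Fubini's theorem, the first term on the right becomes

$$
\int\Big(\nabla g(x(s))\int_{s-h}^s\theta(t)\Delta\dot x(t)\,dt\Big)^Td\nu(s).
$$

Replacing $\theta(t)$ by $\theta(s)$ changes this by at most $\beta h^2\|\dot\theta\|_\infty\epsilon(h)$. Since $x$ is Lipschitz continuous, Taylor's theorem gives, for $s$ in the support of $\theta$,

$$
\begin{aligned}
\nabla g(x(s))\int_{s-h}^s\Delta\dot x(t)\,dt&=\nabla g(x(s))\big(x(s+h)-2x(s)+x(s-h)\big)\\
&=g(x(s+h))-2g(x(s))+g(x(s-h))+O(h^2).
\end{aligned}\tag{27}
$$

Now $g(x(s\pm h))\le0$ by feasibility, while $g_j(x(s))=0$ for $\nu_j$-almost every $s$. Since $\nu\ge0$, the integral of (27) against $\theta\,d\nu$ is at most $\beta h^2\int\theta\,d|\nu|$.

Another application of Fubini's theorem gives

$$
\int\theta(t)\,|\nu|((t,t+h])\,dt\le h\int\theta\,d|\nu|+\beta h^2\|\dot\theta\|_\infty .
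$$

In the term containing $\Delta\gamma$, we move the difference onto $\theta$. Altogether,

$$
\begin{aligned}
2\alpha\int\theta|\Delta u|^2dt\le{}&h\int\gamma(t)\big(\theta(t-h)-\theta(t)\big)\,dt+\beta h\int\theta\omega\,dt\\
&+\beta h^2\int\theta\,d|\nu|+\beta h^2\|\dot\theta\|_\infty\big(h+\epsilon(h)\big),
\end{aligned}\tag{28}
$$

where $\beta$ does not depend on $\theta$.

**Part 3 (Interior regularity).** Define the finite, nondecreasing function

$$
M(h)=\sup_{0<s\le h}\Big(\int\theta(t)|u(t+s)-u(t)|^2dt\Big)^{1/2}.
$$

By the Schwarz inequality, $\int\theta\omega\,dt\le h+2M(h)$. Since $\gamma$ and $\epsilon(h)$ are bounded, the right side of (28) is at most $\beta hM(h)+\beta_\theta h^2$, where $\beta_\theta$ may depend on $\theta$. This bound is nondecreasing in $h$. Applying it to every shift $s\le h$ gives

$$
2\alpha M(h)^2\le\beta hM(h)+\beta_\theta h^2 .
$$

Thus $M(h)/h$ remains bounded as $h\to0$. Since $\theta$ is arbitrary, the difference quotient criterion shows that $u$ belongs to $H^1$ on every compact subinterval of $(0,1)$.

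**Part 4 (Regularity up to the endpoints).** We may now take $u$ to be continuous on $(0,1)$, so that $\epsilon(h)\to0$. Also, $\Delta u/h\to\dot u$ in $L^2$ on the support of $\theta$, and

$$
\limsup_{h\to0}\frac1h\int\theta\omega\,dt\le\int\theta(1+2|\dot u|)\,dt .
$$

Divide (28) by $h^2$ and let $h\to0$. After using $\beta|\dot u|\le\alpha|\dot u|^2+\beta^2/(4\alpha)$, we obtain

$$
\alpha\int\theta|\dot u|^2dt\le-\int\gamma\dot\theta\,dt+\beta\int\theta\,dt+\beta\int\theta\,d|\nu| .\tag{29}
$$

Let $\theta$ increase to 1 on $(0,1)$ through functions with $\|\dot\theta\|_1=2$. Then (29) gives

$$
\alpha\|\dot u\|^2\le2\|\gamma\|_\infty+\beta\big(1+|\nu|([0,1])\big),
$$

so $u\in H^1$.

Since the left side of (29) is nonnegative, the bounded function $\gamma(t)+\beta t+\beta|\nu|([0,t])$ has a nonnegative distributional derivative on $(0,1)$. It therefore agrees almost everywhere with a bounded nondecreasing function. Hence $\gamma$ has bounded variation. $\square$

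## 4. Sharpness of the estimates

The existence of a normal multiplier cannot be dropped from Theorem 1. The constraints

$$
\dot x_1=u,\quad\dot x_2=x_1,\quad x(0)=0,\quad|u|\le1,\quad x_1(1)\le0,\quad x_2(1)\ge\tfrac14
$$

force $x_1=\min\{t,1-t\}$, so the control has a jump whatever the cost. Nor can continuity be dropped when $\delta$ is small, since every measurable function with values $\pm1$ minimizes $\int_0^1(u^2-1)^2dt$.

To show that the conclusions cannot be improved, we consider the scalar problem

$$
\text{minimize }\tfrac12\int_0^1u^2dt\quad\text{subject to}\quad\dot x=B(t)u,\quad x(0)=0,\quad x(t)\ge q(t).\tag{30}
$$

**Theorem 4.** *There are functions $B,q\in C^\infty[0,1]$, with $B>0$ on $[0,1)$, for which the solution $u_*$ of (30) satisfies the hypotheses of Theorems 1–3 and has the following properties.*

1. *It is not Hölder continuous with any exponent greater than $1/2$. Consequently, $\dot u_*\notin L^p$ for every $p>2$.*
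2. *For any fixed degree and any $s>0$, the distance from $u_*$ to the piecewise polynomials of that degree on the uniform mesh of size $h$ is not $O(h^{1+s})$ in $L^2$, and is not $O(h^{1/2+s})$ in $L^\infty$.*

**Proof:** For $j\ge1$, put

$$
a_j=1-2^{-j},\quad L_j=2^{-j-3},\quad\tau_j=2^{1-j}3^{-j^3-3},\quad\kappa_j=2^{-j^2},\quad\epsilon_j=(2^j\kappa_j\tau_j)^{1/2}.
$$

The intervals $S_j=[a_j-L_j,a_j+L_j]$ are disjoint, $\tau_j\le L_j/4$, and $\epsilon_j^2\le\kappa_j$. Let $T_j=[a_j,a_j+\tau_j]$.

Define $B=\epsilon_j$ on $S_j$, $B=\epsilon_1$ on $[0,a_1]$, and $B(1)=0$. Across the gap between $S_j$ and $S_{j+1}$, join the two values by a rescaled copy of a fixed smooth monotone function that is constant near both ends. On $[a_j,a_{j+1}]$, the $k$th derivative of $B$ is $O(2^{jk}\epsilon_j)$, which tends to zero for each $k$. Hence $B\in C^\infty[0,1]$.

Let $\nu$ be the measure that spreads the mass $2^{-j}$ uniformly over $T_j$, for each $j$. Define

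$$
\pi(t)=\nu((t,1]),\qquad u_*=B\pi,\qquad x_*(t)=\int_0^tB^2\pi\,ds .
$$

The function $x_*$ is continuously differentiable, with $\ddot x_*=-\kappa_j$ inside $T_j$ and $\ddot x_*=0$ on $S_j\setminus T_j$. Therefore,

$$
P_j(t)=x_*(t)-\frac{\kappa_j}2\operatorname{dist}(t,T_j)^2
$$

is a single quadratic polynomial on $S_j$, and its derivatives are $O(\kappa_j)$. Choose a smooth $\chi$ with support in $(-1,1)$, with $0\le\chi\le1$, and with $\chi=1$ on $[-\frac12,\frac12]$. Set

$$
q(t)=x_*(t)-\chi(4t)-\sum_j\chi\Big(\frac{t-a_j}{L_j}\Big)\frac{\kappa_j}2\operatorname{dist}(t,T_j)^2 .
$$

Near $T_j$ we have $q=P_j$. Elsewhere in $[0,1)$, $\pi$ is locally constant and every term is smooth. For $k\ge1$, the $k$th derivative of $q$ on $[a_j,a_{j+1}]$ is $O(2^{jk}\kappa_j)$, which tends to zero. Hence $q\in C^\infty[0,1]$.

By construction, $q\le x_*$ with equality on each $T_j$, so $u_*$ is feasible and $\nu$ is a multiplier. For any control, Fubini's theorem gives $\int x\,d\nu=\int B\pi u\,dt$. It follows that

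$$
\mathcal L(u)=J(u_*)+\tfrac12\|u-u_*\|^2 .
$$

Thus $u_*$ is the unique solution, and (A2) and (13) hold for every $\delta$. The costate of $x$ is $-\pi$, so (A1) also holds for every $\delta$. The control $u_*+1$ is strictly feasible, since $q(0)=-1$ and $B>0$ on $[0,1)$. This gives (12).

On $T_j$, the control $u_*$ is linear with slope

$$
-\frac{2^{-j}\epsilon_j}{\tau_j}=-\eta_j\tau_j^{-1/2},\qquad\text{where }\eta_j=2^{-(j^2+j)/2}.
$$

It therefore changes by $\eta_j\tau_j^{1/2}$ over an interval of length $\tau_j$. Since $\eta_j\tau_j^{-s}\to\infty$ for every $s>0$, no Hölder condition with exponent $\frac12+s$ holds. A function with derivative in $L^p$ is Hölder continuous with exponent $1-1/p$, so the first assertion follows.

For the second assertion, take $h=\tau_j$. Then $1/h$ is an integer and $a_j/h$ is half an odd integer, so $a_j$ is the midpoint of a mesh interval. On this interval,

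$$
u_*(t)=u_*(a_j)-\eta_jh^{1/2}\Big(\frac{t-a_j}h\Big)_+ .
$$

On $[-\frac12,\frac12]$, the function $y\mapsto y_+$ has positive distance from the polynomials of a fixed degree, in both $L^2$ and $L^\infty$. By scaling, the approximation error is at least a fixed positive multiple of $\eta_jh$ in $L^2$, and of $\eta_jh^{1/2}$ in $L^\infty$. Since $\eta_jh^{-s}\to\infty$, the proof is finished. $\square$

## Appendix: A growth bound

For $w\in L^2$, let $z$ solve $\dot z=\nabla_xf\,z+\nabla_uf\,w$ with $z(0)=0$. The linearized constraints are

$$
C'w=(\nabla_xc\,z+\nabla_uc\,w,\ \nabla g\,z,\ \nabla b\,z(1)),
$$

and the second variation of the Lagrangian is

$$
Q(w)=z(1)^T\nabla^2G\,z(1)+\int_0^1\begin{pmatrix}z\\w\end{pmatrix}^T\nabla^2_{(x,u)}H\begin{pmatrix}z\\w\end{pmatrix}dt+\sum_j\int_{[0,1]}z^T\nabla^2g_j\,z\,d\nu_j .
$$

Let $P(w)=\langle\Lambda,(C'w)^2\rangle$, where the square is taken componentwise. Then $P(w)=0$ means that the linearized constraints vanish wherever their multipliers are positive. The second-order condition of [14] is positivity of the second variation on this subspace, and [14, Lemma 3] converts it into an inequality of the form (32) below. The next lemma is the corresponding statement for (1). Its proof follows the usual two-norm argument (see [15]).

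**Lemma 1.** *Let $u_*$ be feasible, and let $\Lambda$ be a multiplier such that for almost every $t$,*

$$
\nabla_uH\,(v-u_*(t))\ge0\quad\text{for all }v\in U.\tag{31}
$$

*Suppose that for some positive $\alpha_0$ and $R$,*

$$
Q(w)+RP(w)\ge\alpha_0\|w\|^2\quad\text{whenever }u_*+w\text{ is a control}.\tag{32}
$$

*Then (A2) holds. Moreover, (32) holds if $\nabla_u^2H$ is uniformly positive definite and $Q(w)>0$ for every nonzero $w\in L^2$ with $P(w)=0$.*

**Proof:** Let $u=u_*+w$ be a control and let $e=x[u]-x_*$. For $\|w\|_\infty$ small, Gronwall's inequality gives $\|e\|_\infty\le\beta\|w\|$ and $\|e-z\|_\infty\le\beta\|w\|^2$. Expanding (16) to second order and using (31), we obtain

$$
\mathcal L(u)-\mathcal L(u_*)\ge\tfrac12Q(w)-o(1)\|w\|^2\qquad\text{as }\|w\|_\infty\to0 .
$$

Each component of $C(u_*)$ vanishes almost everywhere with respect to its multiplier. At such points, the corresponding component of $C(u)-C'w$ is $O(|w(t)|^2+\|w\|^2)$ for a mixed constraint, and $O(\|w\|^2)$ for the other constraints. Hence,

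$$
P(w)\le2\langle\Lambda,C(u)^2\rangle+o(1)\|w\|^2 .
$$

By (32), if $\|w\|_\infty\le\delta$ and $\delta$ is small, then

$$
\mathcal L(u)-\mathcal L(u_*)\ge\frac{\alpha_0}4\|w\|^2-R\langle\Lambda,C(u)^2\rangle .\tag{33}
$$

For scalars $y\le\zeta$ with $|y|\le1/(2R)$, we have

$$
Ry^2\le(\zeta-y)+4R\zeta^2 .
$$

Indeed, this is clear if $|\zeta|\ge|y|/2$, and otherwise $\zeta-y\ge|y|/2\ge Ry^2$. For small $\delta$, this inequality applies to each component of $C(u)\le\xi$, almost everywhere with respect to its multiplier. Therefore,

$$
R\langle\Lambda,C(u)^2\rangle\le\langle\Lambda,\xi-C(u)\rangle+r\|\xi\|_Y^2,
$$

where $r$ depends only on $R$ and $\Lambda$. Substituting in (33) gives (5) with $\alpha=\alpha_0/4$.

Suppose that the last assertion is false. Then there are unit vectors $w_j\in L^2$ with $Q(w_j)+jP(w_j)\le1/j$, and we may assume that $w_j$ converges weakly to some $w$. Since $Q$ is bounded on the unit sphere, $P(w_j)\to0$. Since $P$ is convex and continuous, $P(w)=0$. The map $w\mapsto z$ is compact from $L^2$ into the continuous functions, so

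$$
Q(w)-\int_0^1w^T\nabla_u^2H\,w\,dt
$$

is weakly sequentially continuous. Hence $Q(w)\le\liminf Q(w_j)\le0$, which forces $w=0$. The uniform positive definiteness of $\nabla_u^2H$ then gives $\liminf Q(w_j)>0$, a contradiction. $\square$

## References

1. J.F. Bonnans, X. Dupuis, and L. Pfeiffer, "Second-order sufficient conditions for strong solutions to optimal control problems," *ESAIM Control Optim. Calc. Var.*, vol. 20, pp. 704–724, 2014.
2. J.F. Bonnans and A. Festa, "Error estimates for the Euler discretization of an optimal control problem with first-order state constraints," *SIAM J. Numer. Anal.*, vol. 55, pp. 445–471, 2017.
3. J.F. Bonnans and A. Hermant, "Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, pp. 561–598, 2009.
4. E. Casas, M. Mateos, and B. Vexler, "New regularity results and improved error estimates for optimal control problems with state constraints," *ESAIM Control Optim. Calc. Var.*, vol. 20, pp. 803–822, 2014.
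5. A.L. Dontchev and W.W. Hager, "Lipschitzian stability for state constrained nonlinear optimal control," *SIAM J. Control Optim.*, vol. 36, pp. 698–718, 1998.
6. A.L. Dontchev and W.W. Hager, "The Euler approximation in state constrained optimal control," *Math. Comp.*, vol. 70, pp. 173–203, 2001.
7. A.L. Dontchev, W.W. Hager, and K. Malanowski, "Error bounds for Euler approximation of a state and control constrained optimal control problem," *Numer. Funct. Anal. Optim.*, vol. 21, pp. 653–682, 2000.
8. R.S. Falk, "Error estimates for the approximation of a class of variational inequalities," *Math. Comp.*, vol. 28, pp. 963–971, 1974.
9. D. Fernández and M. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," *Math. Programming*, vol. 125, pp. 47–73, 2010.
10. H. Frankowska, "Regularity of minimizers and of adjoint states in optimal control under state constraints," *J. Convex Anal.*, vol. 13, pp. 299–328, 2006.
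11. J. Frehse, "Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung," *Abh. Math. Sem. Univ. Hamburg*, vol. 36, pp. 140–149, 1971.
12. G.N. Galbraith and R.B. Vinter, "Lipschitz continuity of optimal controls for state constrained problems," *SIAM J. Control Optim.*, vol. 42, pp. 1727–1744, 2003.
13. W.W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control Optim.*, vol. 17, pp. 321–338, 1979.
14. W.W. Hager, "Stabilized sequential quadratic programming," *Comput. Optim. Appl.*, vol. 12, pp. 253–273, 1999.
15. H. Maurer, "First and second order sufficient optimality conditions in mathematical programming and optimal control," *Math. Programming Study*, vol. 14, pp. 163–177, 1981.
16. M.P. Neuenhofen and E.C. Kerrigan, "Dynamic optimization with convergence guarantees," arXiv:1810.04059, 2018.
17. H. Robbins, "Junction phenomena for optimal control with state-variable inequality constraints of third order," *J. Optim. Theory Appl.*, vol. 31, pp. 85–99, 1980.
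18. R.T. Rockafellar, "Augmented Lagrange multiplier functions and duality in nonconvex programming," *SIAM J. Control*, vol. 12, pp. 268–285, 1974.
19. I.A. Shvartsman and R.B. Vinter, "Regularity properties of optimal controls for problems with time-varying state and control constraints," *Nonlinear Anal.*, vol. 65, pp. 448–474, 2006.
20. A. Uihlein and W. Wollner, "Stabilized SQP methods in Hilbert spaces," arXiv:2312.14801, 2023.
21. V.M. Veliov, "On the time-discretization of control systems," *SIAM J. Control Optim.*, vol. 35, pp. 1470–1486, 1997.
22. R.B. Vinter, *Optimal Control*, Birkhäuser: Boston, 2000.
23. S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," *Comput. Optim. Appl.*, vol. 11, pp. 253–275, 1998.
24. Y. Yamakawa, "Local convergence analysis of stabilized sequential quadratic programming methods for optimization problems in Banach spaces," arXiv:2503.11998, 2025.
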